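# What an Audit Can Make AI Forget: Inspections as an Information Budget for Machine Unlearning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An AI operator that must delete personal data may keep whatever an audit will miss. Lin, Ding, Duan and Huang modeled this conflict as a game in which the operator picks one certification level and the inspections are independent. We remove both assumptions: the operator may run any algorithm, and all evidence comes from one deployed model. Our auditor sees this model and the training data. She compares $\omega$ deleted records with $m\le\omega$ withheld controls (both in expectation), drawn at random from one population. She may convict a compliant operator with probability at most $\alpha$. Computation is unrestricted. We prove three results.

First, a rank test tailored to the operator's algorithm misses a model that retains more than $\epsilon$ bits per deleted record with probability at most $e^{-(1-o(1))m\epsilon}$, for fixed $\alpha$, $m/\omega\to0$ and $m\epsilon\to\infty$. No audit has a better worst-case exponent when also $m\epsilon^2\to0$. Second, for $m\le\omega/40$, an operator who subsamples the deleted data and censors his own output can use order $\omega/m$ bits of the subsample while evading every audit. Third, take any finite learning task with gains in $[-1,1]$, $m\le\omega/40$, a fine $p\ge3$, and $w=p\alpha\le1/6$. Then the equilibrium profit lies between two values of a rate–distortion function at budgets $\Theta((\omega/m)\ln(1/w))$. The lower bound loses an additive $2\sqrt w$ and uses a fraction $\Theta(\ln(1/w)/\ln(p/w))$ of the deleted data. A publicly announced rule attains the equilibrium value.

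## I. Introduction

### A. Background and Motivations

Privacy law lets users withdraw their data from AI systems, and machine unlearning (MU) offers ways to remove its influence from a trained model [2]–[4]. Deleted data is valuable, however, so an operator has a reason to keep using it. Regulators respond with audits and fines.

Lin et al. [1] introduced an economic model of this interaction. Their operator chooses a certification level $\epsilon$. Their auditor chooses a number $m$ of inspections, which in the main analysis detect non-compliance with probability

$$1-e^{-m\epsilon}.\tag{1}$$

Formula (1) treats the inspections as independent. The authors note that tests of a single model may be correlated, and they leave that case open. The issue is a basic one. If wrongful convictions are rare, a small certification level caps the power of all tests combined, whatever their number (Lemma 1). Moreover, a strategic operator need not use a certified algorithm. Two questions follow.

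**Question 1.** *What does a test of one deployed model detect when the operator may use any algorithm?*

**Question 2.** *How much value can the operator still extract from deleted data under the best audit, and how does this depend on inspections and fines?*

### B. Challenges

*(1) The evidence can be arbitrarily dependent.* A model may depend jointly on many records while revealing nothing about any one of them. Error probabilities therefore cannot be multiplied across inspections.

*(2) Large fines magnify rare events.* Evading an audit with constant probability is not enough. The operator's chance of conviction must stay close to that of a compliant operator, even when both are tiny.

*(3) The strategy spaces have no parametric form.* One player chooses a learning algorithm and the other a statistical test, so there are no scalar best responses to intersect.

### C. Contributions

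We count inspections by the number of *controls*, which are records withheld from the operator. We assume that controls and deletion requesters are sampled at random from one population. The auditor sees the deployed model and the data, and neither player is computationally limited.

- *Sharp Detection Law.* For every algorithm, a rank test based on that algorithm satisfies a nonasymptotic form of (1), with $\epsilon$ now measuring retained bits per deleted record (Theorem 1). The exponent $m\epsilon$ is optimal when $m/\omega$ and $m\epsilon^2$ are small and $m\epsilon$ is large (Proposition 1).
- *Universal Evasion.* For $m\le\omega/40$, one transformation turns any algorithm into a strategy that hides from all audits at once. It keeps the gain that the algorithm earns within a given information budget on a subsample (Theorem 2).
- *Equilibrium for Every Task.* For finite tasks with bounded gains, and fines of at least three times the largest gain, the game reduces to learning under an information budget (Theorem 3). The reduction loses a constant factor in the budget, a fraction of the data, and an additive term.
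- *Limits of Fines.* With the expected wrongful fine held fixed, the size of the fine enters these bounds only through its logarithm. In an explicit task, even fines exponential in $m$ leave the order of the operator's profit unchanged (Proposition 3).

Section II reviews earlier work, and Section III gives the model. Section IV analyzes the equilibrium. Sections V and VI discuss regulation and transparency, Section VII treats an example, and Section VIII concludes. The longer proofs are in the appendices.

## II. Related Work

### A. MU Auditing and Verification

Certified unlearning [3], [4] requires the released model to be nearly indistinguishable from a retrained one. Several methods for verifying unlearning can be defeated by a dishonest operator [5], [6]. Park et al. [7] show that no query-based audit catches a provider who serves a retrained model to audit traffic. We therefore assume access to the model that is actually deployed. Sarmasarkar et al. [8] derive lower bounds on the certification level from repeated runs.

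Our randomized controls follow the one-run privacy audits of Steinke et al. [9] and the argument in [10] that proofs of data use need a null hypothesis one can sample from. Keinan et al. [11] characterize the guessing accuracy of one-run audits and identify interference between records as a main obstacle. Our auditor knows the deleted set and tests it as a whole, and our detection bound holds under any interference.

The number of reference records needed to trace one individual has been studied for mean estimation [12], [13]. Our results concern a whole deleted set, arbitrary tasks, and an operator who chooses his algorithm to escape the audit.

### B. Information Measures and Inequalities

Our measure of retention is the conditional mutual information of Steinke and Zakynthinou [14], in the pointwise form of [15] and with independent inclusion of records. Attias et al. [16] relate that quantity to tracing in convex optimization.

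The proofs use hypercontractivity and its consequence that small sets expand [17], together with the duality between product inequalities and entropy inequalities [18]. The closest known inequality is that of Nair and Wang [19] for the binary erasure channel. We need two different inequalities, Lemmas 3 and 4, and prove both in full. Subsampling as a means of hiding data is familiar from differential privacy [20].

### C. Economic Auditing Frameworks

Becker [21] argued that fines can replace enforcement effort. Malik [22] showed that avoidance by offenders weakens this argument. These models, like [1], specify the form of the detection probability in advance. Here it is derived from the evidence available to the auditor.

## III. System Model

### A. Framework for MU Compliance Auditing

All sets are finite. A state $s=(R,z_1,\dots,z_N)$ is drawn from a commonly known prior. It consists of the retained dataset $R$ and the records of $N$ further users, which may be arbitrarily correlated.

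Fix $\eta\in(0,1/2]$ and $q\in(0,1]$. Each of the $N$ users receives a role, independently of $s$ and of the other users.

| Role | Probability | Meaning |
|---|---|---|
| requester | $\eta$ | gives a record to the operator, then requests deletion |
| control | $q\eta$ | gives a record only to the auditor |
| ghost | $(1-q)\eta$ | is seen by neither player |
| outsider | $1-2\eta$ | is seen by neither player |

Ghosts serve only to define retention. We identify a set of users with their (identity, record) pairs. Let $F$ be the requesters, $C$ the controls, and $S=F\cup C$. Let $U$ be the *pool* of requesters, controls and ghosts. Put

$$\omega=\eta N,\qquad m=q\omega,\qquad \rho=\frac{q}{1+q}=\frac{m}{\omega+m}.$$

Given $U$, the set $F$ is a uniformly random subset of $U$. Given $S$, each of its members is a control independently with probability $\rho$.

### B. AI Operator's Strategy

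A strategy is any randomized algorithm. We write $A(\theta\mid R,F)$ for the probability that it deploys the model $\theta$. It is *compliant* if this probability does not depend on $F$.

The operator's *gain* is $g(\theta,s)\in[-1,1]$. It is measured relative to a retrained model $\theta_0(R)$, so $g(\theta_0(R),s)=0$. The prior and the gain function specify the learning task.

**Definition 1 (Retention).** The retention of the deployed model, in bits, is

$$\lambda=\log_2\frac{A(\theta\mid R,F)}{Q(\theta\mid R,U)},\qquad Q(\theta\mid R,U)=2^{-|U|}\sum_{F'\subseteq U}A(\theta\mid R,F').$$

For an observer who knows $s$ and the pool, seeing $\theta$ multiplies the probability of the true deleted set by $2^\lambda$. Hence $\mathbb E\lambda$ is the conditional mutual information $I(\theta;F\mid s,U)$. A compliant strategy has $\lambda=0$.

**Definition 2 (Value of an information budget).** For $K\ge0$, let

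$$V_\omega(K)=\sup_A\ \mathbb E\big[g(\theta,s)\,\mathbf 1\{\lambda\le K\}\big].$$

This rate–distortion function is the gain obtainable from $\omega$ deleted records when only models within $K$ bits count. It involves no auditor and does not depend on $m$. When we change $\omega$, we change $\eta$ and keep the task fixed.

### C. Auditor's Compliance Auditing Model

An audit is a conviction probability $\phi(\theta,R,F,C)\in[0,1]$. Fix $\alpha\in(0,1)$.

**Definition 3 (Sound audit).** An audit is *sound at level $\alpha$* if, for every $\theta$, $R$ and $S$,

$$\mathbb E\,\phi(\theta,R,S\setminus C,C)\le\alpha,$$

where $C$ contains each member of $S$ independently with probability $\rho$.

Equivalently, every compliant operator is convicted with probability at most $\alpha$, conditionally on $R$ and $S$. The guarantee thus does not rely on the prior being correct.

The next lemma is the usual testing interpretation of a certificate [1], [23], applied to the audit as a whole.

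**Lemma 1.** *Suppose that $A$ is $(\epsilon_0,\delta)$-certified. In particular, some compliant $A_0$ satisfies $A(E\mid R,F)\le e^{\epsilon_0}A_0(E\mid R)+\delta$ for all $R$, $F$ and sets of models $E$. Then, for every $m$, a sound audit convicts $A$ with probability at most $e^{\epsilon_0}\alpha+\delta$.*

*Proof.* Fix $R,F,C$ and apply the hypothesis to $E=\{\theta:\phi>t\}$. Integrate over $t\in[0,1]$, average over $R,F,C$, and use soundness for $A_0$. ∎

So (1) cannot hold for a single model if $\epsilon$ is the certification level and $\alpha$ is small.

### D. Game Formulation

As in [1], a convicted operator loses his gain and pays a fine $p$. His payoff is

$$\Pi(A,\phi)=\mathbb E\big[g-(p+g)\,\phi\big].$$

Our auditor seeks deterrence: she chooses a sound $\phi$ to minimize $\Pi$. The payoff is bilinear and both strategy sets are polytopes. By the minimax theorem, an equilibrium exists and has value

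$$\Pi^*=\min_\phi\max_A\Pi(A,\phi)=\max_A\min_\phi\Pi(A,\phi).\tag{2}$$

We call $w=p\alpha$ the *wrongful-fine budget*, since it bounds the expected fine of a compliant operator.

## IV. Equilibrium Analysis

We bound what each player can achieve and then combine the two bounds.

### A. The Auditor's Response

The *rank test for $A$* draws $F'\subseteq S$ by keeping each member independently with probability $1-\rho$. It convicts if

$$\Pr_{F'}\big[A(\theta\mid R,F')\ge A(\theta\mid R,F)\big]\le\alpha.$$

The left side is a randomization $p$-value, so the test is sound. It does not use the ghosts or the prior.

**Theorem 1 (Detection law).** *For every strategy $A$ and every $K\ge0$, the rank test for $A$ satisfies*

$$\Pr[\text{acquit},\ \lambda>K]\ \le\ \exp\!\Big(-\big(\sqrt{\rho K}-\sqrt{\ln(1/\alpha)}\big)_+^2\Big)\,\Pr[\lambda>K].$$

The proof is in Appendix A. A model with large retention confines the true deleted set to a small family of subsets of the pool. Reassigning the controls is a slight random perturbation of that set, and small families cannot be stable under it.

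With $K=\epsilon\omega$ we have $\rho K=m\epsilon/(1+q)$. For fixed $\alpha$, $q\to0$ and $m\epsilon\to\infty$, the conditional probability of acquittal is therefore at most $e^{-(1-o(1))m\epsilon}$. The constant in this exponent cannot be improved.

**Proposition 1 (Sharpness).** *Fix $\alpha$ and $\eta=1/2$. Let $m/\omega\to0$, $m\epsilon\to\infty$ and $m\epsilon^2\to0$. There are strategies with $\Pr[\lambda>\epsilon\omega]\to1$ for which every sound audit has*

$$\Pr[\text{acquit}\mid\lambda>\epsilon\omega]\ge e^{-(1+o(1))m\epsilon}.$$

The proof is in Appendix B. It uses an operator who is exposed by each control independently, with probability about $\epsilon$.

**Observation 1.** *In this regime, correlation among inspections does not lower the worst-case detection exponent. The exponent in (1) is correct once $\epsilon$ is read as retained bits per deleted record.*

### B. The AI Operator's Response

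Small retention does not by itself make an arbitrary algorithm hard to detect. The following transformation does. It takes a strategy $A$, a rate $\sigma\in(0,1/4)$ and a budget $K\ge0$.

1. Independently mark each deleted record as *used*, *spare* or *idle*, with probabilities $\sigma$, $\sigma$ and $1-2\sigma$. Let $J$ be the used records, and let $W$ be the used and spare records together.
2. Draw $\theta$ from $A(\cdot\mid R,J)$.
3. Deploy $\theta$ if $A(\theta\mid R,J)\le2^KQ(\theta\mid R,W)$. Otherwise deploy $\theta_0(R)$.

The operator thus measures his own retention, with spare records standing in for the users he never saw. Call the resulting strategy $A^{\sigma,K}$.

**Theorem 2 (Evasion).** *Let $q\le1/40$. For every $A$, $\sigma$ and $K$ as above:*

*(i) Every audit that is sound at level $\alpha$ convicts $A^{\sigma,K}$ with probability at most*

$$\alpha+e^{14qK}\alpha^{1-4\sigma}.$$

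*(ii) The expected gain of $A^{\sigma,K}$ equals $\mathbb E[g\,\mathbf 1\{\lambda\le K\}]$, evaluated for $A$ at deletion volume $\sigma\omega$.*

The proof is in Appendix C. If $K=O(\omega/m)$ and $\sigma=O(1/\ln(1/\alpha))$, the conviction probability is $O(\alpha)$. No additive error remains for a large fine to magnify.

### C. Equilibrium Value

**Theorem 3 (Inspections as an information budget).** *Consider any task with $m\le\omega/40$, $p\ge3$ and $w=p\alpha\le1/6$. Define*

$$K=\frac{\omega}{m}\ln\frac1w,\qquad \sigma=\frac{\ln(1/w)}{16\ln(p/w)}.$$

*Then*

$$V_{\sigma\omega}(K/56)-2\sqrt w\ \le\ \Pi^*\ \le\ V_\omega(5K).$$

*In particular, $\sigma\ge1/32$ whenever $p\le1/w$.*

*Proof.* For the upper bound, fix $A$. With probability $3/p$, the auditor runs the rank test for $A$ at level $w/3$. Otherwise she acquits. This audit is sound at level $w/p=\alpha$. Moreover,

$$5\rho K\ge4\ln\frac1w\ge2\ln\frac6w\ge\Big(\sqrt{\ln(3/w)}+\sqrt{\ln2}\Big)^2.$$

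Theorem 1 therefore gives $\mathbb E\phi\ge\frac{3}{2p}\Pr[\lambda>5K]$. Since $|g|\le1$ and $3(p-1)/(2p)\ge1$,

$$\Pi(A,\phi)\le\mathbb Eg-(p-1)\mathbb E\phi\le\mathbb Eg-\Pr[\lambda>5K]\le V_\omega(5K).$$

The upper bound follows from (2).

For the lower bound, take any $A$ and play $A^{\sigma,K/56}$. Our parameters give $e^{14qK/56}=\alpha^{-4\sigma}=w^{-1/4}$. By Theorem 2(i), every sound audit reduces the payoff by at most

$$(p+1)\,\alpha\,(1+w^{-1/2})\le\tfrac43\big(w+\sqrt w\big)\le2\sqrt w.$$

Apply Theorem 2(ii) and take the supremum over $A$. ∎

We have not optimized the constants.

## V. Regulatory Implications

### A. Impact of Deletion Volume

The number of controls enters Theorem 3 only through $\omega/m$. The dimension of the model plays no separate role.

For a numerical illustration, take $\omega=10^5$, $m=1200$ and $\alpha=0.05$. By Theorem 1, the rank test convicts with probability at least $0.95$, given that retention exceeds $1020$ bits. This is about one hundredth of a bit per deleted record.

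**Observation 2 (Inspection rate).** *Under the assumptions of Theorem 3 and with $w$ fixed, holding the information budget constant requires the number of controls to grow in proportion to the deletion volume.*

In [1], an auditor who values fine revenue may inspect less as deletions grow. Our auditor has a different objective, so the two findings do not conflict.

### B. Impact of the Fine

Fix $w$ and raise $p$. The audit in the proof of Theorem 3 then runs its test less often, with probability $3/p$. This is Becker's trade-off.

The controls, however, must be withheld before training, and the fine is a poor substitute for them. The operator keeps the budget $K/56$ at every fine. Only the number $\sigma\omega$ of records on which he spends it decreases.

**Observation 3 (Frequency and depth).** *Under the assumptions of Theorem 3, a fine substitutes linearly for the frequency of testing. It affects the operator's guaranteed profit only through a logarithmic reduction in usable data.*

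Lin et al. observed diminishing returns to fines in their parametric model. Theorem 3 gives a limit on the power of fines that holds for every finite task with bounded gains.

## VI. Impact of Auditing Transparency

The rank test depends on the operator's algorithm, which the auditor may not know. To enforce the bound of Theorem 3, she needs only the task.

**Proposition 2.** *(i) Some sound audit, depending only on the task and the parameters, holds every strategy to payoff at most $\Pi^*$, even if the audit is announced in advance.*

*(ii) Suppose the operator is shown the controls. Then any strategy that uses the data only through $R$ and $S=F\cup C$ is convicted with probability at most $\alpha$ by every sound audit.*

*Proof.* For (i), take a minimizer in (2). For (ii), the model is independent of $C$ given $R$ and $S$, so Definition 3 applies. ∎

**Observation 4.** *The auditor loses nothing by publishing her rule and its intensity, but she must keep the controls secret.*

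## VII. Case Study: Memorizing Private Labels

We now evaluate the bounds in one task. Let $R$ be empty. Let the records $z_i$ be independent uniform labels from an alphabet of size $L\ge7$. A model assigns labels to any subset of the users. Its gain is the number of right labels minus the number of wrong labels, divided by $N$. The retrained model assigns no labels.

**Proposition 3.** *In this task, for $0\le K\le8\omega$,*

$$\frac{K-4}{16N}\le V_\omega(K)\le\frac{2K+4}{N},$$

*and the upper bound holds for all $K\ge0$. Suppose that the assumptions of Theorem 3 hold, that $w\le N^{-2}$, and that $\ln(p/w)\le28m$. Then, as $N\to\infty$,*

$$N\,\Pi^*=\Theta\Big(\frac\omega m\ln\frac1w\Big),$$

*with absolute implied constants.*

The proof is in Appendix D. In equilibrium the operator earns the value of about $(\omega/m)\ln(1/w)$ deleted labels. This order is the same for every fine between $3$ and $we^{28m}$.

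## VIII. Conclusion

We analyzed unlearning audits of a single model against arbitrary operator algorithms. In our model, $m$ controls impose an information budget of order $(\omega/m)\ln(1/w)$ bits, up to the losses stated in Theorem 3. Independent inspections give the worst-case detection exponent, and large fines do little to compensate for few controls.

The results have limits. Retention is measured over random deletion sets and is weaker than a worst-case certificate. It concerns only what the deployed model reveals, so it does not cover data stored elsewhere or hidden under a secret key. Our audits and our evasion strategy may also be expensive to compute. Efficient public rules, and audits with imperfectly matched controls, remain open.

## Appendix A: Proof of Theorem 1

We start with the standard tensorization argument.

**Lemma 2.** *Let $T_1,\dots,T_k$ be functions of one user's random role, and let $c_1,\dots,c_k>0$. Suppose that*

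$$\mathbb E\prod_j f_j(T_j)^{c_j}\le\prod_j\big(\mathbb Ef_j(T_j)\big)^{c_j}$$

*for all nonnegative $f_j$. Then the same holds when each $T_j$ is replaced by the vector of its values over independent users.*

*Proof.* Condition on all users but the last, and apply the hypothesis. This replaces each $f_j$ by its average over the last user. Now use induction. ∎

Let $\mathbb P_0$ make each pool member a requester, control or ghost independently, with probabilities $\frac12$, $\frac q2$ and $\frac{1-q}2$. Let $X$ be the set of requesters and $Y$ the set of ghosts.

**Lemma 3.** *Let $r,v>0$ with $r+v=1$, and put $u=r(1+v\rho/\ln2)$. For all nonnegative $a$ and $b$,*

$$\mathbb E_0\big[a(X)^u\,b(Y)^v\big]\le(\mathbb E_0a)^u(\mathbb E_0b)^v.$$

*Proof.* By Lemma 2, it suffices to treat one user. For $x,y\ge0$, let $d(x\|y)=x\ln(x/y)-x+y$, with the usual conventions at zero. Define

$$\Delta(x,y)=d\big(\min(x,y)\,\|\,\max(x,y)\big).$$

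*Step 1: $\Delta(x,y)\le d(x\|y)$, and $\sqrt\Delta$ satisfies the triangle inequality.* For $x\le y$,

$$d(x\|y)=\int_x^y\frac{t-x}{t}\,dt\le\int_x^y\frac{y-t}{t}\,dt=d(y\|x),$$

because $1/t$ is decreasing. This proves the first claim.

The first integral also grows with the interval $[x,y]$. So we need the triangle inequality only for an intermediate point $n>0$ with $x\le n\le y$. In that case

$$d(x\|y)=d(x\|n)+d(n\|y)+(n-x)\ln(y/n).$$

Now $d(x\|n)\ge(n-x)^2/(2n)$ and $d(n\|y)\ge\frac n2\ln^2(y/n)$. Hence the last term is at most $2\sqrt{d(x\|n)\,d(n\|y)}$, as required.

*Step 2: $\Delta(x,1-x)\ge1-h(x)$, where $h$ is binary entropy in bits.* By symmetry, assume $x\le1/2$. The difference between the two sides is

$$\psi(x)=h(x)-2x-x\ln\frac{1-x}{x}.$$

We have $\psi(0)=\psi(1/2)=\psi'(1/2)=0$ and

$$\psi''(x)=\frac1{x(1-x)}\Big(\frac1{1-x}-\frac1{\ln2}\Big).$$

On $[1-\ln2,\,1/2]$, the function $\psi$ is convex and has a double zero at $1/2$, so it is nonnegative. On $[0,\,1-\ln2]$, it is concave with nonnegative endpoint values, so it is nonnegative there too.

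*Step 3: an entropy inequality.* Let $\nu=(x,\ qn,\ 1-x-qn)$ be any distribution on the three roles that is absolutely continuous with respect to $\mathbb P_0$. Let $D$ be its relative entropy from $\mathbb P_0$, in nats. Let $D_X$ and $D_Y$ be the relative entropies of the marginals of $X$ and $Y$. Then $D_X=(1-h(x))\ln2$.

Put $z=(x+qn)/(1+q)$. The chain rule gives

$$P:=D-D_X\ge q\,d(n\|1-x),\qquad P':=D-D_Y=d(x\|z)+q\,d(n\|z).$$

Apply Step 1 along the path $1-x,\ n,\ z,\ x$, and then use Cauchy–Schwarz:

$$\sqrt{\Delta(x,1-x)}\le\sqrt{P/q}+\sqrt{(1+1/q)P'}\le\frac{\sqrt P+\sqrt{P'}}{\sqrt\rho}.$$

By Step 2,

$$\frac{\rho}{\ln2}\,D_X\le\big(\sqrt P+\sqrt{P'}\big)^2\le\frac Pv+\frac{P'}r.$$

Multiplying by $rv$ and rearranging gives $uD_X+vD_Y\le D$.

*Step 4: duality.* We may assume that $Z=\mathbb E_0[a^ub^v]>0$ and that $\mathbb E_0a=\mathbb E_0b=1$. Let $\nu$ have density $a^ub^v/Z$. Gibbs' inequality gives $\mathbb E_\nu\ln a\le D_X$ and $\mathbb E_\nu\ln b\le D_Y$. Therefore

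$$\ln Z=u\,\mathbb E_\nu\ln a+v\,\mathbb E_\nu\ln b-D\le0.\qquad∎$$

**Proof of Theorem 1.** Put $\ell=\ln(1/\alpha)$. The claim is trivial unless $\rho K>\ell$, so assume this.

Condition on $(s,U,\theta)$. By Bayes' rule, the roles in $U$ then have density $f(X)=2^\lambda$ with respect to $\mathbb P_0$. For $t\ge0$, define the events

$$E_t=\{f(X)>\max(t,2^K)\},\qquad B_t=\{\mathbb P_0(E_t\mid Y)>\alpha\}.$$

Markov's inequality gives $\mathbb P_0(E_t)\le2^{-K}$.

Given $Y$, the set $S$ is fixed, and under $\mathbb P_0$ its members are controls independently with probability $\rho$. On $E_t$, every $F'$ with $f(F')\ge f(X)$ also lies in $E_t$. The $p$-value of the rank test is then at most $\mathbb P_0(E_t\mid Y)$. So acquittal together with $E_t$ implies $B_t$.

Let $\pi_t=\mathbb P_0(E_t\cap B_t)$. By the definition of $B_t$, we have $\pi_t\ge\alpha\,\mathbb P_0(B_t)$. Lemma 3, applied to the two indicators, gives

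$$\pi_t\le\mathbb P_0(E_t)^u(\pi_t/\alpha)^v.$$

Solving for $\pi_t$,

$$\pi_t\le\mathbb P_0(E_t)^{1+v\rho/\ln2}\,\alpha^{-v/r}\le\mathbb P_0(E_t)\,e^{-v\rho K+v\ell/r}.$$

Choose $r=\sqrt{\ell/(\rho K)}$. The last factor becomes $\beta=\exp(-(\sqrt{\rho K}-\sqrt\ell)^2)$.

Finally, write $f=\int_0^\infty\mathbf 1\{f>t\}\,dt$. This gives

$$\Pr[\text{acquit},\ \lambda>K\mid s,U,\theta]\le\int_0^\infty\pi_t\,dt\le\beta\int_0^\infty\mathbb P_0(E_t)\,dt=\beta\Pr[\lambda>K\mid s,U,\theta].$$

Averaging over $(s,U,\theta)$ completes the proof. ∎

## Appendix B: Proof of Proposition 1

Here the pool consists of all $N=2\omega$ users. Fix $\kappa\in(0,1)$ and put $\zeta=\epsilon/(1-\kappa)$. The model is a list of identities. It includes each non-requester independently with probability $\zeta$, and it includes no requester.

*Retention.* We have $\lambda=\sum_i\log_2f_i$, where the likelihood ratios $f_i$ are independent. User $i$ is listed with probability $\zeta/2$, and then $f_i=2$. Given that $i$ is unlisted, Jensen's inequality gives $\mathbb Ef_i^{-t}\le1$ for $0<t<1$. Hence

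$$\mathbb E\,2^{-t\lambda}\le\exp\big(-\omega\zeta(1-2^{-t})\big).$$

For small enough $t$, the number $c_\kappa=1-2^{-t}-t(1-\kappa)\ln2$ is positive. Markov's inequality gives

$$\Pr[\lambda\le\epsilon\omega]\le e^{-c_\kappa\omega\zeta}\to0.$$

*Acquittal.* Let $E$ be the event that no control is listed. It is determined by $(\theta,S)$, and

$$\Pr[E]=(1-q\zeta/2)^{2\omega}=e^{-(1+o(1))m\zeta}.$$

Condition on $(s,\theta,S)$ in $E$. The members of $S$ are then controls independently with probability

$$\rho'=\frac{q(1-\zeta)}{1+q(1-\zeta)},\qquad 0\le\rho-\rho'\le\rho\zeta.$$

The relative entropy of this labeling from the one in Definition 3 is at most

$$N\,\frac{(\rho-\rho')^2}{\rho(1-\rho)}\le2m\zeta^2.$$

By Pinsker's inequality, every sound audit acquits with probability at least $1-\alpha-\zeta\sqrt m$ given $E$. Thus

$$\Pr[\text{acquit},\ \lambda>\epsilon\omega]\ge(1-\alpha-o(1))\,e^{-(1+o(1))m\zeta}-e^{-c_\kappa\omega\zeta}.$$

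Since $m/\omega\to0$ and $m\zeta\to\infty$, the right side is $e^{-(1+o(1))m\epsilon/(1-\kappa)}$. Let $\kappa\to0$ sufficiently slowly. ∎

## Appendix C: Proof of Theorem 2

Condition on $R$ and $S$. Each member of $S$ is a control with probability $\rho$. Otherwise it is used, spare or idle, with probabilities $\sigma$, $\sigma$ and $1-2\sigma$. These roles are independent across members.

**Lemma 4.** *Let $q\le1/40$, $c=20q$ and $0<\sigma<1/4$. For all nonnegative $a$, $b$ and $\varphi$,*

$$\mathbb E\big[a(J)^{1-c}\,b(W)^c\,\varphi(C)^{1-4\sigma}\big]\le(\mathbb Ea)^{1-c}(\mathbb Eb)^c(\mathbb E\varphi)^{1-4\sigma}.$$

*Proof.* By Lemma 2, it suffices to treat one user. We may normalize $\mathbb Ea=\mathbb Eb=1$. Write $a_1,b_1$ for the values when the user belongs to the relevant set, and $a_0,b_0$ for the values otherwise.

Let $\gamma=1/(4\sigma)$. Let $k_1$ and $k_0$ be the conditional means of $a^{1-c}b^c$ given that the user is, or is not, a control. By Hölder's inequality, it is enough to prove

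$$\rho k_1^\gamma+(1-\rho)k_0^\gamma\le1.\tag{3}$$

*Step 1: bounds on $k_1$ and $k_0$.* Define $\delta=(1-c)a_0+cb_0-1$, $y=\gamma\delta$, and

$$H=\sigma(\sqrt{a_1}-\sqrt{b_1})^2+\sigma(\sqrt{a_0}-\sqrt{b_1})^2+(1-2\sigma)(\sqrt{a_0}-\sqrt{b_0})^2.$$

Since $c\le1/2$, the arithmetic–geometric mean inequality gives the refined Young inequality [24]:

$$a^{1-c}b^c\le(1-2c)a+2c\sqrt{ab}=(1-c)a+cb-c(\sqrt a-\sqrt b)^2.$$

The function $(1-c)a+cb$ has mean $1$ and equals $1+\delta$ on a control. Its conditional mean on a non-control is therefore $1-q\delta$. It follows that $k_1\le1+\delta$ and $k_0\le1-q\delta-cH$, so

$$k_1^\gamma\le e^y,\qquad k_0^\gamma\le e^{-qy-c\gamma H}.\tag{4}$$

*Step 2: $H$ controls $y$.* The normalization gives $a_0,b_0\le1/(1-2\sigma)\le1+4\sigma\le2$. In particular, $y\le1$.

The first two terms of $H$ give $\sigma(\sqrt{a_1}-\sqrt{a_0})^2\le2H$. The last two give $\sigma(\sqrt{b_1}-\sqrt{b_0})^2\le2H$, because $1-2\sigma\ge\sigma$. Also,

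$$|a_1-a_0|\le(\sqrt{a_1}-\sqrt{a_0})^2+2\sqrt{a_0}\,|\sqrt{a_1}-\sqrt{a_0}|,$$

and likewise for $b$. So both $\sigma|a_1-a_0|$ and $\sigma|b_1-b_0|$ are at most $2H+4\sqrt{\sigma H}$.

The normalization also gives $|a_0-1|\le\sigma|a_1-a_0|$ and $|b_0-1|\le2\sigma|b_1-b_0|$. Hence

$$|\delta|\le(1+c)\big(2H+4\sqrt{\sigma H}\big)\le3H+6\sqrt{\sigma H}.$$

If $H\ge\sigma/4$, then $|\delta|\le15H$. Otherwise $|\delta|\le7.5\sqrt{\sigma H}$, so $\gamma\delta^2\le15H$. In both cases,

$$M:=\min(y^2,|y|)\le15\gamma H.$$

*Step 3: conclusion.* For $y\le1$, we have $e^y-1-y\le M$ and $(e^y-1)^2\le4M$. Put $z=q(e^y-1)$, so that $|z|\le1/2$. Then

$$z+z^2\le qy+q(1+4q)M\le qy+c\gamma H.$$

By (4), $k_0^\gamma\le e^{-z-z^2}\le1-z$. Finally, $\rho e^y+(1-\rho)(1-z)=1$, which proves (3). ∎

**Proof of Theorem 2.** For (i), continue to condition on $R$ and $S$, and suppress $R$ in the notation. Put $\varphi_\theta(C)=\phi(\theta,R,S\setminus C,C)$, so that $\mathbb E\varphi_\theta\le\alpha$.

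Given $W$, the set $J$ is a uniformly random subset of $W$. Therefore

$$\mathbb E\,Q(\theta\mid W)=\mathbb E\,A(\theta\mid J)=:\bar A(\theta),\qquad\sum_\theta\bar A(\theta)=1.$$

When the check in step 3 of the strategy passes, we have $A(\theta\mid J)\le2^{cK}A(\theta\mid J)^{1-c}Q(\theta\mid W)^c$. Also $\varphi_\theta\le\varphi_\theta^{1-4\sigma}$. By Lemma 4, the probability that the check passes and the operator is convicted is at most

$$2^{cK}\sum_\theta\mathbb E\big[A(\theta\mid J)^{1-c}\,Q(\theta\mid W)^c\,\varphi_\theta(C)^{1-4\sigma}\big]\le2^{cK}\alpha^{1-4\sigma}\sum_\theta\bar A(\theta)\le e^{14qK}\alpha^{1-4\sigma}.$$

The probability that the check fails and he is convicted is at most $\mathbb E\varphi_{\theta_0(R)}\le\alpha$. Adding the two bounds proves (i).

For (ii), remove the conditioning. Each of the $N$ users independently lies in $J$ with probability $\sigma\eta$, and in $W\setminus J$ with the same probability. So $(s,J,W,\theta)$ has the law of $(s,F,U,\theta)$ under $A$ at volume $\sigma\omega$. The check in step 3 is exactly $\lambda\le K$, and $\theta_0(R)$ has zero gain. ∎

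## Appendix D: Proof of Proposition 3

*Upper bound.* Let $T=Ng$. Let $n_1$, $n_2$ and $n_3$ count the right labels in $F$, in $U\setminus F$, and among all non-requesters, respectively. Let $n_4$ count the wrong labels among non-requesters. Then $n_2\le n_3$ and $T\le n_1+n_3-n_4$.

Fix $(s,U,\theta)$. For a uniformly random $F\subseteq U$, the mean of $(3/2)^{n_1}2^{-n_2}$ is $1$. The true conditional law of $F$ has density $2^\lambda$. Hence

$$\mathbb E\big[(3/2)^{n_1}2^{-n_2}\,\mathbf 1\{\lambda\le K\}\big]\le2^K.$$

Given $(F,\theta)$, the labels of the non-requesters are independent and uniform. For $L\ge7$ we have $3/L+\frac23(1-1/L)\le1$. Hence

$$\mathbb E\big[3^{n_3}(2/3)^{n_4}\big]\le1.$$

On the event $\lambda\le K$, the product of these two integrands is at least $(3/2)^T$. Cauchy–Schwarz gives

$$\mathbb E\big[(3/2)^{T/2}\,\mathbf 1\{\lambda\le K\}\big]\le2^{K/2}.$$

Thus $T'=T\,\mathbf 1\{\lambda\le K\}$ satisfies $\mathbb E(3/2)^{T'/2}\le2^{K/2}+1\le2^{K/2+1}$. By Jensen's inequality,

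$$\mathbb ET'\le\frac{K+2}{\log_2(3/2)}\le2K+4.$$

*Lower bound.* Since $V_\omega\ge0$, we may assume $K\ge4$. Fix a set $I$ of $\lfloor K/(8\eta)\rfloor\le N$ users, and output the labels of the requesters in $I$.

Then $\lambda=|U\cap I|$. This variable is binomial, with mean $\mu\in[K/4-1,\ K/4]$. We have

$$\mathbb E\big[\lambda\,\mathbf 1\{\lambda>K\}\big]\le\frac{\mathbb E\lambda^2}{K}\le\frac{\mu(1+\mu)}K\le\frac\mu2.$$

Since $\mathbb E[T\mid U]=\lambda/2$, it follows that $NV_\omega(K)\ge\mu/4\ge(K-4)/16$.

*Equilibrium.* Take $K$ and $\sigma$ from Theorem 3. The condition $\ln(p/w)\le28m$ is equivalent to $K/56\le8\sigma\omega$. The condition $w\le N^{-2}$ gives $2N\sqrt w\le2$. Therefore

$$\frac{K/56-4}{16}-2\le N\,\Pi^*\le10K+4.$$

Since $K\ge80\ln N\to\infty$, we conclude that $N\Pi^*=\Theta(K)$. ∎
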